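# A Comparison of GMRES with Krylov Methods That Use Fewer Inner Products

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Full GMRES needs about $k^2/2$ inner products for $k$ steps. We study how much of its accuracy can be guaranteed with only $m$ inner products. The comparison includes all randomized, transpose-free Krylov methods in exact arithmetic whose scalar computations are semialgebraic. These methods are given an upper bound for $\|A\|$, and may use any amount of memory and any fixed number of multiplications with $A$. Let $\alpha(k,m)$ be the infimum of the exponents $\alpha\ge0$ for which such a method, on every real nonsingular system and with probability at least $1/2$, comes within a factor $C\kappa^\alpha$ of the $k$th GMRES residual norm. Here $\kappa$ is the condition number and $C$ is independent of the system. For $k\ge4$ and $m>15k$ we prove

$$\frac{k^2}{2m+3k}-9\;\le\;\alpha(k,m)\;\le\;\frac{k^2}{m-15k}+2 .$$

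The lower bound concerns growth as $\kappa\to\infty$. The upper bound follows from an explicit estimate, valid for every $\kappa$, for IDR($s$) with Gaussian shadow vectors and restart cycles of decreasing length. If $\|I-A\|\le\varrho<1$, the loss can be removed: with high probability, a recurrence whose length depends only on $\varrho$ and $\theta>0$ reaches the $k$th GMRES residual norm in $(1+\theta)k+O(\log^2k)$ steps.

## INTRODUCTION

Vuik and Van der Vorst (1992) compared GMRES (Saad and Schultz, 1986) with the EN method (Eirola and Nevanlinna, 1989) and with Broyden's methods. For the same number of multiplications with $A$, EN takes half as many inner products as GMRES, and they showed that its residual cannot be smaller. Their comparison raises two questions. How much larger must the residual be when inner products are saved? Which method makes the best use of a given number of them? We measure the loss as a power of the condition number. The best exponent turns out to be of order $k^2/m$, and a method with short recurrences attains it, asymptotically within a factor two.

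Faber and Manteuffel (1984) showed that short recurrences of conjugate gradient type produce optimal iterates only for special matrices. Whether nearly optimal iterates can be obtained is the subject of Greenbaum (1997, Chapter 6). The known comparison of QMR with GMRES involves the condition number of the Lanczos basis, which is not controlled a priori (Greenbaum, 1997, Chapter 5).

Several shadow vectors are used in the methods of Yeung and Chan (1999) and in IDR($s$) (Sonneveld and Van Gijzen, 2008). The work closest to our upper bound is Sonneveld (2012), who explains by a statistical model why the convergence curves of IDR($s$) approach that of GMRES as $s$ grows. Our estimate needs no assumption on the system other than nonsingularity.

The lower bounds of Dereziński, Epperly, and Meyer (2026) count multiplications with the matrix. We count inner products, and compare with GMRES on the same system. Our model is related to the vector-matrix-vector queries of Rashtchian, Woodruff, and Zhu (2020). Sketched GMRES (Nakatsukasa and Tropp, 2024) uses of the order of $k^2$ inner products in this model, although structured sketches make them cheap. The lower bound is therefore a bound on the number of scalars extracted from the Krylov vectors, and not on flops.

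The methods are described in Section 1. In Section 2 we bound the residual of restarted IDR($s$) by that of GMRES and compare their costs. Section 3 contains a result on adaptive measurements of a singular bilinear form. In Section 4 we use it to obtain a lower bound for every method in our class, and we combine the two bounds.

## 1. GMRES, GENERAL KRYLOV METHODS, AND IDR($s$)

Let $Ax=b$ with $A\in\mathbb R^{n\times n}$ nonsingular, and take $x_0=0$, so that $r_0=b$. If a preconditioner $H_0$ is used, $A$ should be read as $AH_0$. Norms are Euclidean, and $\kappa=\|A\|\,\|A^{-1}\|$. We write $\mathcal P_j$ for the real polynomials in $z$ of degree at most $j$, and $K^j(A;r)=\operatorname{span}\{r,\dots,A^{j-1}r\}$. The residual norm after $j$ steps of GMRES, started with residual $r$, is

$$\gamma_j(r)=\min\{\|p(A)r\|:\ p\in\mathcal P_j,\ p(0)=1\}.$$

DEFINITION 1.1. A *Krylov method with $m$ inner products* has a degree bound $D$, which is arbitrary but independent of $n$. It is given $n$ and a number $\Lambda\ge\|A\|$. For $i=1,\dots,m$ it selects $p_i,\tilde p_i\in\mathcal P_D$ and $g_i\in\mathbb R^n$ as functions of $(a_1,\dots,a_{i-1},\Lambda)$, and obtains

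$$a_i=\big(p_i(A)b+g_i\big)^T\,\tilde p_i(A)b. \tag{1.1}$$

It then selects $p\in\mathcal P_D$ with $p(0)=1$ as a function of $(a_1,\dots,a_m,\Lambda)$, and returns the iterate with residual $r=p(A)b$. For each $n$ these functions are everywhere defined and semialgebraic. They may also depend measurably on a random seed, in which case they are semialgebraic for each value of the seed.

Any bounded computation with real constants, arithmetic operations, comparisons, and roots of polynomials is semialgebraic. The definition thus covers any fixed number of steps of GMRES, its restarted and truncated variants, EN, Broyden's methods, CGS, Bi-CGSTAB, and IDR($s$). Methods based on the normal equations are not covered.

DEFINITION 1.2. $\alpha(k,m)$ is the infimum of all $\alpha\ge0$ for which there are a Krylov method with $m$ inner products and a constant $C$ such that

$$\Pr\{\|r\|\le C\kappa^\alpha\gamma_k(b)\}\ge\tfrac12$$

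for all $n$, all nonsingular $A$, all $b$, and all $\Lambda\ge\|A\|$.

GMRES itself shows that $\alpha(k,m)=0$ for $m\ge(k+1)(k+2)/2$.

We use the following form of IDR($s$). Let $s\ge2$, $\omega\ne0$, and $E=I-\omega A$. A *cycle of $w$ passes* starts from an iterate $x$ with residual $r$.

1. Draw $G\in\mathbb R^{n\times s}$ with independent standard normal entries. Set $v_i=A^ir$ for $i=0,\dots,s$.
2. Repeat $w$ times:
   - Set $V=[v_0,\dots,v_{s-1}]$. If $G^TV$ is singular, choose $c\ne0$ in its kernel with the last nonzero entry as early as possible, replace $v_0$ by $Vc$, and go to step 3.
   - With $\Pi=I-V(G^TV)^{-1}G^T$, compute $v_0'=E\Pi v_s$ and $v_i'=E\Pi v_{i-1}'$ for $i=1,\dots,s$. Replace each $v_i$ by $v_i'$. In the last pass only $v_0'$ is computed.
3. With $v_0=\tau r-Ay$, return $x^+=x+y/\tau$ and $r^+=v_0/\tau$.

The representation $v=\tau r-Ay$ is carried along for every vector. Initially $(\tau,y)=(1,0)$ for $v_0$ and $(0,-v_{i-1})$ for $v_i$, $i\ge1$. Linear combinations are applied to the pairs as well, and multiplication by $E$ changes $(\tau,y)$ into $(\tau,y+\omega v)$. If $\tau=0$ in step 3, the cycle returns $x$. A cycle takes at most $(s+1)w$ multiplications with $A$ and $s(s+1)w$ inner products.

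To compete with $k$ steps of GMRES we set

$$k_0=k,\qquad w_i=\lceil k_i/s\rceil,\qquad k_{i+1}=w_i-1, \tag{1.2}$$

and let $\ell$ be the first index with $k_\ell=0$. By *restarted IDR($s$)* we mean $\ell$ consecutive cycles of $w_0,\dots,w_{\ell-1}$ passes, with independent matrices $G$.

## 2. A COMPARISON OF IDR($s$) AND GMRES

In this section we show that one cycle turns a problem for $sw$ steps of GMRES into a problem for $w-1$ steps, with a controlled loss. We then repeat this reduction and compare the amounts of work.

The form of the residual in the first lemma is the known Petrov–Galerkin description of IDR($s$); see Sleijpen, Sonneveld, and Van Gijzen (2010) and Simoncini and Szyld (2010). We include a proof because breakdown must also be excluded.

LEMMA 2.1. *With probability one, a cycle ends with $\tau\neq0$ and $r^+=E^wv$, where $v=p(A)r$, $p\in\mathcal P_{sw}$, $p(0)=1$, and*

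$$G^TA^iv=0,\qquad 0\le i<w. \tag{2.1}$$

*Proof.* The case $r=0$ is immediate. Let $u=r$ or $u=Ar$, and let $j\ge1$. We first show that, almost surely,

$$v\mapsto(G^Tv,\dots,G^TA^{j-1}v)\ \text{ is injective on }K^{sj}(A;u). \tag{2.2}$$

The minors of this map are polynomials in $G$, so one example suffices. Let $\mu=\dim K^{sj}(A;u)$. Choose $g$ with $g^TA^lu=0$ for $l<\mu-1$ and $g^TA^{\mu-1}u=1$, and take

$$G=[g,(A^T)^jg,\dots,(A^T)^{(s-1)j}g].$$

The map then lists $g^TA^lv$ for all $l<sj$. If $v=p(A)u$ with $p$ of exact degree $e<\mu$, then $g^TA^{\mu-1-e}v\ne0$. This proves (2.2).

Let $\mathcal N_j$ be the space of polynomials $p$ with $G^TA^ip(A)r=0$ for $i<j$. We claim that after $j$ complete passes

$$v_i=E^jp_i(A)r,\quad p_i\in\mathcal N_j,\quad \deg p_i=sj+i,$$

and that $\mathcal N_j$ has no nonzero element of degree less than $sj$. This holds for $j=0$.

For $p\in\mathcal N_j$ we have $G^TE^jp(A)r=(-\omega)^jG^TA^jp(A)r$, which vanishes exactly when $p\in\mathcal N_{j+1}$. Moreover $p_0,\dots,p_{s-1}$ is a basis of $\mathcal N_j\cap\mathcal P_{s(j+1)-1}$. Hence $G^TV$ is nonsingular exactly when $\mathcal N_{j+1}$ has no nonzero element of degree less than $s(j+1)$. In that case $\Pi$ moves a polynomial from $\mathcal N_j$ into $\mathcal N_{j+1}$ by subtracting a combination of $p_0,\dots,p_{s-1}$. Since $(1-\omega z)\mathcal N_{j+1}\subset\mathcal N_j$, the claim follows for $j+1$.

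If $G^TV$ is singular, the cycle selects a nonzero $p\in\mathcal N_{j+1}$ of least degree, and $p(A)r=0$ by (2.2). The minimal polynomial of $r$ belongs to every $\mathcal N_i$, so it is proportional to $p$. Thus $\tau=p(0)\ne0$ and $r^+=0$.

Otherwise the cycle ends with a nonzero $p\in\mathcal N_w$ of least degree, namely $sw$. If $p(0)=0$, then $p(A)r=0$ by (2.2) with $u=Ar$. Again $p$ would be proportional to the minimal polynomial, which does not vanish at zero. Hence $\tau=p(0)\ne0$. ■

We need a bound for the probability that $G$ is close to a breakdown. Such bounds were used by Demmel (1988) in the study of condition numbers.

PROPERTY 2.2 (Bürgisser, Cucker, and Lotz, 2008; Bürgisser and Cucker, 2013, Theorem 21.1). *Let $Z\subset\mathbb R^N$, $N\ge2$, be the zero set of a nonzero homogeneous polynomial of degree $d\ge1$. If $g$ is a standard normal vector and $t>0$, then*

$$\Pr\{\operatorname{dist}(g,Z)\le t\|g\|\}\le26\,dN\,t .$$

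LEMMA 2.3. *Let $0<\eta<1$. With probability at least $1-\eta$, a cycle of $w$ passes gives*

$$\gamma_{w-1}(r^+)\le L\,\|E\|^w(2\kappa+1)^{w-1}\,\gamma_{sw}(r),\qquad L=\frac{40\,s(sw)^2}{\eta}.$$

*Proof.* Let $v$ be as in Lemma 2.1. If $K^{sw+1}(A;r)=K^{sw}(A;r)$, then $v=0$ by (2.2). Assume that this is not the case, and let $\hat r$ be the GMRES residual after $sw$ steps. We first show that, with probability at least $1-\eta$,

$$\|\phi(A)v\|\le L\|\phi(A)\hat r\|\quad\text{for some nonzero }\phi\in\mathcal P_{w-1}. \tag{2.3}$$

The conditions (2.1) involve only the projections of the columns of $G$ onto $\mathcal K=K^{sw+w}(A;r)$. We may therefore regard $G$ as a standard normal element of $\mathcal K^s$, a space of dimension $N\le s(sw+w)$. Let $\Delta(G)$ be the determinant, in fixed bases, of the map (2.2) with $u=Ar$ and $j=w$. It is a nonzero homogeneous polynomial of degree $sw$.

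Suppose that (2.3) fails, and put $d=v-\hat r\in K^{sw}(A;Ar)$. Then

$$\|\phi(A)d\|>(L-1)\|\phi(A)\hat r\|\quad\text{for all nonzero }\phi\in\mathcal P_{w-1}.$$

In particular $d\ne0$. We can define a linear map $J$ on $\mathcal K$ by $J\phi(A)d=\phi(A)\hat r$ for $\phi\in\mathcal P_{w-1}$, and $J=0$ on the orthogonal complement of these vectors. It satisfies $\|J\|\le1/(L-1)$. For $G'=G+J^TG$ and all $\phi\in\mathcal P_{w-1}$ we obtain

$$G'^T\phi(A)d=G^T\phi(A)(d+\hat r)=G^T\phi(A)v=0 .$$

Thus $\Delta(G')=0$, while $\|G'-G\|_F\le\|G\|_F/(L-1)$. By Property 2.2 this has probability at most

$$\frac{26\,sw\,N}{L-1}\le\frac{39\,s(sw)^2}{L-1}\le\eta .$$

It remains to turn $\phi$ in (2.3) into a residual polynomial. Put $\sigma=1/\|A^{-1}\|$. Up to a constant factor, $\phi=\phi_1\phi_2$ with

$$\phi_1(z)=\prod_{|\lambda|\le\sigma/2}(z-\lambda),\qquad \phi_2(z)=\prod_{|\lambda|>\sigma/2}(1-z/\lambda),$$

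where $\lambda$ runs through the complex zeros of $\phi$ with multiplicity. Both factors are real. A zero of $\phi_1$ satisfies $\|A-\lambda I\|\,\|(A-\lambda I)^{-1}\|\le2\kappa+1$, and a zero of $\phi_2$ satisfies $\|I-A/\lambda\|\le2\kappa+1$. Hence

$$\|\phi_2(A)v\|\le L\,\|\phi_1(A)^{-1}\|\,\|\phi_1(A)\|\,\|\phi_2(A)\|\,\|\hat r\|\le L(2\kappa+1)^{w-1}\|\hat r\|.$$

Since $\phi_2(0)=1$ and $\phi_2(A)r^+=E^w\phi_2(A)v$, the lemma follows. ■

THEOREM 2.4. *Let $2\le s\le k$ and $0<\delta<1$, and put $\bar w=w_0+\dots+w_{\ell-1}$. For every nonsingular $A$ and every $b$, the residual of restarted IDR($s$) satisfies, with probability at least $1-\delta$,*

$$\|r\|\le\Big(\frac{160\,sk^2\ell}{\delta}\Big)^{\ell}\,\|I-\omega A\|^{\bar w}\,(2\kappa+1)^{k/(s-1)}\,\gamma_k(b). \tag{2.4}$$

*Here $\ell\le1+\log_sk$ and $\bar w\le\ell+k/(s-1)$. The method uses at most $M$ multiplications with $A$ and $sM$ inner products, where*

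$$M=(s+1)\bar w\le(1+5/s)k+2(s+1). \tag{2.5}$$

*Proof.* From (1.2) we have $k_i\ge sk_{i+1}+1$ for $i<\ell$. Therefore

$$k\ge1+s+\dots+s^{\ell-1},\qquad \bar w-\ell=\sum_{i=1}^{\ell}k_i\le\frac{k}{s-1}.$$

The first inequality gives the bound for $\ell$, and also $s(s+1)(\ell-2)\le k$. Together with $(s+1)/(s-1)\le1+4/s$ this proves (2.5).

Let $r^{(i)}$ be the residual at the start of cycle $i$. We apply Lemma 2.3 conditionally on $r^{(i)}$, with $\eta=\delta/\ell$. Since $k_i\le sw_i\le2k$, it gives

$$\gamma_{k_{i+1}}(r^{(i+1)})\le\frac{160\,sk^2\ell}{\delta}\,\|E\|^{w_i}(2\kappa+1)^{k_{i+1}}\,\gamma_{k_i}(r^{(i)}).$$

All $\ell$ inequalities hold with probability at least $1-\delta$. Combining them gives (2.4), because $\gamma_0(r)=\|r\|$. ■

The costs are listed in Table 1. Its first two rows are the leading terms from Vuik and Van der Vorst (1992, Table 2), rescaled to $k$ multiplications with $A$.

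TABLE 1. WORK AND MEMORY

| Method | Multiplications with $A$ | Inner products | Vector updates | Stored vectors |
|---|---|---|---|---|
| GMRES | $k$ | $k^2/2$ | $k^2/2$ | $k$ |
| EN2 | $k$ | $k^2/4$ | $k^2/2$ | $k$ |
| Restarted IDR($s$) | $M$ | $sM$ | $2(s+1)M$ | $5s+O(1)$ |

Vuik and Van der Vorst regard EN as safe when the preconditioned matrix is definite. Such a matrix can be scaled so that $\|I-A\|<1$. The loss in (2.4) can then be made up by additional steps without inner products.

COROLLARY 2.5. *Let $0<\varrho<1$ and $\theta>0$. There are $s$ and $C$, depending only on $\varrho$ and $\theta$, with the following property. If $\|I-A\|\le\varrho$, $k\ge s$, and $0<\delta<1$, then restarted IDR($s$) with $\omega=1$, followed by Richardson steps $x:=x+r$, reaches $\|r\|\le\gamma_k(b)$ with probability at least $1-\delta$ after at most*

$$(1+\theta)k+C\log k\,\log(k/\delta)$$

*multiplications with $A$.*

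*Proof.* We have $2\kappa+1\le(3+\varrho)/(1-\varrho)$, and each Richardson step multiplies the residual norm by at most $\varrho$. By (2.4) it suffices to take

$$\left\lceil\frac{1}{\log(1/\varrho)}\left(\frac{k}{s-1}\log\frac{3+\varrho}{1-\varrho}+\ell\log\frac{160\,sk^2\ell}{\delta}\right)\right\rceil$$

such steps. Add (2.5), and choose $s$ so large that the coefficient of $k$ is at most $1+\theta$. ■

The comparison is with the actual GMRES residual for the given $b$, so it includes any superlinear convergence of GMRES. For fixed $\varrho$, $\theta$, and $\delta$ it takes $O(k)$ vector operations and $O(1)$ stored vectors.

## 3. ADAPTIVE MEASUREMENTS OF A SINGULAR BILINEAR FORM

In the systems of Section 4 there is a polynomial $q$ of degree $k$ for which $q(A)b,\dots,A^{w-1}q(A)b$ are all small. In the limit, the inner products become values of a symmetric bilinear form with $q\mathcal P_{w-1}$ in its kernel. In this section we show that about $k^2/(2w)$ values are needed to find an element of this space. We then show that nearly as many are needed to obtain any exact relation between the values.

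### 3.1. *Notation*

Fix integers $1\le w<k$, and put

$$m_*=\frac{k^2}{2w}-\frac{k^2}{w^2}-\frac k2. \tag{3.1}$$

Let $\mathcal F$ be a finite-dimensional real vector space containing $\mathcal P_{k+w-1}$. Let $\mathcal C$ be the sum of $\mathcal P_{k-1}$ and a fixed complement of $\mathcal P_{k+w-1}$ in $\mathcal F$. For monic $q$ of degree $k$ put $W_q=q\mathcal P_{w-1}$. Then $\mathcal F=\mathcal C\oplus W_q$.

We write $S^2\mathcal F$ for the symmetric square of $\mathcal F$ and $f\vee h$ for the symmetric product. A symmetric bilinear form is a linear functional $\Theta$ on $S^2\mathcal F$. With $I_q=\operatorname{span}\{f\vee h:f\in\mathcal F,\ h\in W_q\}$ we have

$$S^2\mathcal F=S^2\mathcal C\oplus I_q .$$

Let $\mathcal X$ be the set of pairs $(q,\Theta)$ with $\Theta(I_q)=0$. It is a Euclidean space, whose coordinates are the $k$ lower coefficients of $q$ and the restriction of $\Theta$ to $S^2\mathcal C$. A tangent vector of $\mathcal X$, and differentiation in its direction, are both denoted by $\partial$.

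Let $\mathcal C[y]$ be the space of polynomials in $y$ with coefficients in $\mathcal C$. Those of degree less than $k$ are identified with $\mathcal C\otimes\mathcal P_{k-1}\subset\mathcal C\otimes\mathcal C$. Let $\pi:\mathcal C\otimes\mathcal C\to S^2\mathcal C$ be symmetrization, so that $\pi(fy^j)=f\vee z^j$. Each $\zeta\in I_q$ has a unique representation

$$\zeta=\sum_{j<w}f_j\vee(z^jq)+\zeta_0,\qquad f_j\in\mathcal C,\quad\zeta_0\in S^2W_q,$$

and we put $u_\zeta=\sum_{j<w}f_jy^j$.

Suppose that $\zeta$ is a smooth function on an open subset of $\mathcal X$, with $\zeta\in I_q$ at each point. If $\partial q=v\in\mathcal P_{k-w}$, the product rule gives

$$\partial\zeta-\pi(u_\zeta v)\in I_q, \tag{3.2}$$

where $u_\zeta v$ means $u_\zeta(y)v(y)$. Differentiating $\Theta(\zeta)=0$, we find

$$(\partial\Theta)(\zeta)=-\Theta\big(\pi(u_\zeta v)\big),\qquad\zeta\in I_q. \tag{3.3}$$

For given $v$, the relations (3.3) are the only restriction on $\partial\Theta$, because its values on $S^2\mathcal C$ are free.

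LEMMA 3.1. *Let $\mathcal S\subset\mathcal C[y]$ be a real vector space of polynomials of degree less than $k$, whose rank over the field $\mathbb R(y)$ is at most $c$. Then $\dim\pi(\mathcal S)\ge\dim\mathcal S-c^2$.*

*Proof.* The kernel of $\pi$ on $\mathcal S$ consists of antisymmetric tensors. It therefore lies in $\mathcal P_{k-1}\otimes\mathcal P_{k-1}$, and we view it as a space of polynomials in $x$ and $y$. Its rank over $\mathbb R(y)$ is at most $c$. By antisymmetry, so is its rank over $\mathbb R(x)$.

Order the monomials lexicographically. Polynomials whose leading monomials have distinct exponents of $x$ are independent over $\mathbb R(y)$, since multiplication by a nonzero polynomial in $y$ preserves that exponent. So the leading monomials of elements of the kernel have at most $c$ different exponents of $x$. Likewise they have at most $c$ different exponents of $y$. The dimension of the kernel equals the number of its leading monomials, which is at most $c^2$. ■

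DEFINITION 3.2. Let $Q_1,\dots,Q_t$ be smooth, pointwise linearly independent maps from a nonempty open set $O\subset\mathcal X$ to $S^2\mathcal F$. At each point put

$$T_i=\operatorname{span}\{Q_1,\dots,Q_i\},\qquad\mathcal D_i=\{\partial:(\partial\Theta)(T_i)=0\}.$$

We call $Q_1,\dots,Q_t$ a *chain of length $t$* if $\partial Q_i=0$ for all $\partial\in\mathcal D_{i-1}$ and all $i$.

The *answers* of a chain are the functions $a_i=\Theta(Q_i)$. We have

$$da_i=(d\Theta)(Q_i)+\Theta(dQ_i). \tag{3.4}$$

By induction, $\mathcal D_i$ is the common kernel of $da_1,\dots,da_i$. Thus the definition says, to first order, that each measurement depends only on the earlier answers.

### 3.2. *The Cost of Finding an Element of $I_q$*

LEMMA 3.3. *Consider a chain of length $t$ on $O$. Suppose that a smooth function $\nu$ on $O$ satisfies $0\ne\nu\in I_q$ and $\partial\nu=0$ for all $\partial\in\mathcal D_t$, at each point. Then $t\ge m_*$.*

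*Proof.* Put $Z_i=T_i\cap I_q$. After shrinking $O$ we may assume that each $Z_i$ has constant dimension, and that $u_\nu$ vanishes either everywhere or nowhere. Fix a point of $O$, and define

$$U_i=\{u_\zeta:\zeta\in Z_i\},\qquad V_i=\mathcal P_{k-w}\cap\{\partial q:\partial\in\mathcal D_i\}.$$

The spaces $U_i$ increase from $U_0=0$ by at most one dimension at a time. We establish three properties.

First, let $v\in\mathcal P_{k-w}$ satisfy $\Theta(\pi(uv))=0$ for all $u\in U_i$. The functional prescribed on $I_q$ by (3.3) then vanishes on $Z_i$, so it has an extension that vanishes on $T_i$. Hence $v\in V_i$, and

$$\dim V_i\ge k-w+1-\dim U_i. \tag{3.5}$$

Secondly, each $\zeta\in Z_i$ extends locally to a smooth function $\sum_{j\le i}c_jQ_j$ with values in $Z_i$. For $\partial\in\mathcal D_i$ we have $\partial Q_j=0$ when $j\le i$, so $\partial\zeta\in T_i$. By (3.2),

$$\pi(uv)\in T_i+I_q\qquad(u\in U_i,\ v\in V_i). \tag{3.6}$$

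Thirdly, $\dim V_t\le1$. If $u_\nu\ne0$, then (3.2) gives $\pi(u_\nu V_t)=0$, and the assertion is Lemma 3.1 with $c=1$. Otherwise $\nu\in S^2W_q$ throughout $O$. Contracting $\nu$ with a suitable fixed functional on $\mathcal F$ gives a polynomial $\phi q$, where $\phi\in\mathcal P_{w-1}$ is smooth and nonzero at our point. If $\partial\in\mathcal D_t$ and $\partial q=v\in V_t$, then $\phi v+(\partial\phi)q=0$. Since $\deg(\phi v)<k$, this forces $v=0$.

From (3.5) we now have $\dim U_t\ge k-w$. Let $c=\lceil k/w\rceil-1$. For $l=1,\dots,c$ there is an index $i_l$ with $\dim U_{i_l}=(l-1)w+1$, and then $\dim V_{i_l}\ge k-lw$.

A subspace of rank $l-1$ over $\mathbb R(y)$ projects injectively onto some $l-1$ coordinates. Its polynomial elements of degree less than $w$ therefore form a real space of dimension at most $(l-1)w$. So we can successively choose $u_l\in U_{i_l}$ such that $u_1,\dots,u_c$ are independent over $\mathbb R(y)$. The sum $\mathcal S=\sum_lu_lV_{i_l}$ is then direct, and

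$$\dim\mathcal S\ge\sum_{l=1}^c(k-lw)\ge\frac{k^2}{2w}-\frac k2 .$$

The last inequality is the trapezoidal rule for the convex function $\max(k-xw,0)$ on $x\ge0$.

By (3.6), $\pi(\mathcal S)$ lies in $S^2\mathcal C\cap(T_t+I_q)$, which has dimension at most $t$. Lemma 3.1 and $c<k/w$ give $t\ge m_*$. ■

### 3.3. *The Cost of Finding a Relation between the Answers*

The next proof uses backward differentiation, an idea familiar from Baur and Strassen (1983). We show that only $k$ of the backward steps need a new measurement.

LEMMA 3.4. *If $m+k<m_*$, then the differentials of the answers of a chain of length $m$ are linearly independent on a dense subset of $O$.*

*Proof.* Suppose not. After shrinking $O$, there is a $t\le m$ such that $da_1,\dots,da_{t-1}$ are independent and $da_t$ lies in their span, at every point. Locally $a_t$ is then a smooth function of $a_1,\dots,a_{t-1}$, and each $Q_i$ with $i\le t$ is a smooth function of $a_1,\dots,a_{i-1}$. Denote their partial derivatives with respect to $a_j$ by $\beta_j$ and $Q_{ij}$. Put $c_t=1$, and for $j=t-1,\dots,1$ define

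$$R_j=\sum_{i=j+1}^tc_iQ_{ij},\qquad c_j=\Theta(R_j)-\beta_j .$$

Let $\nu=\sum_{i\le t}c_iQ_i$, which is nonzero. By (3.4),

$$(d\Theta)(\nu)=\sum_{j<t}\big(c_j+\beta_j-\Theta(R_j)\big)\,da_j=0 .$$

When $\partial q=0$, the derivative $\partial\Theta$ can be any functional that vanishes on $I_q$. Hence $\nu\in I_q$.

We claim that $d\nu$ has rank at most $k$ on $\mathcal D_t=\mathcal D_{t-1}$. Put $h=\dim S^2\mathcal C$ and $e=\dim(T_{t-1}\cap I_q)$. Then $\dim\mathcal D_t=k+h-(t-1)$. The subspace on which $\partial q=0$ has dimension $h-(t-1-e)$, so its codimension is $k-e$. On this subspace $\partial\nu=\sum_{i<t}(\partial c_i)Q_i$ lies in $T_{t-1}$, and by (3.2) also in $I_q$. The rank is therefore at most $(k-e)+e=k$.

We now extend the chain $Q_1,\dots,Q_t$, treating $j=t-1,\dots,1$ in turn. Let $\mathcal D$ be the last space $\mathcal D_i$ of the current chain. Assume that it has constant dimension and that $dc_i$ vanishes on it for all $i>j$, as is true initially. The functions $\beta_j$ and $Q_{ij}$ depend only on $a_1,\dots,a_{t-1}$. For $\partial\in\mathcal D$ we therefore have

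$$\partial R_j=0,\qquad\partial c_j=(\partial\Theta)(R_j).$$

If $dc_j$ vanishes on $\mathcal D$ throughout $O$, we do nothing. Otherwise we shrink $O$ until the restriction of $dc_j$ to $\mathcal D$ is nonzero at every point. Then $R_j$ is linearly independent of the members of the chain, and appending it gives a chain again. This replaces $\mathcal D$ by $\mathcal D\cap\ker dc_j$. Since $d\nu=\sum_iQ_i\,dc_i$ on $\mathcal D$, it lowers the rank of $d\nu$ by one.

At most $k$ members are appended, and at the end $d\nu$ vanishes on $\mathcal D$. Lemma 3.3 gives $t+k\ge m_*$, a contradiction. ■

We use some standard facts on semialgebraic sets (Bochnak, Coste, and Roy, 1998). Such a set has either measure zero or an interior point. If $S$ is nonempty, then $\overline S\setminus S$ has smaller dimension than $S$. A semialgebraic function on an open set is smooth outside a semialgebraic set of lower dimension. A bounded semialgebraic function of one variable has one-sided limits.

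THEOREM 3.5. *Let $m+k<m_*$. Let $Q_i:\mathbb R^{i-1}\to S^2\mathcal F$, $i=1,\dots,m$, and $f:\mathbb R^m\to\mathcal F\setminus\{0\}$ be semialgebraic. Assume that the $m$ elements $Q_i(a_1,\dots,a_{i-1})$ are linearly independent for every $a\in\mathbb R^m$. Let $(q,\Theta)$ be random with a density on $\mathcal X$, and define recursively*

$$a_i=\Theta\big(Q_i(a_1,\dots,a_{i-1})\big).$$

*Then $a$ has a density on $\mathbb R^m$, and $f(a)\notin W_q$ almost surely.*

*Proof.* Regard $Q_i$, $a_i$, and $f$ as functions on $\mathcal X$. On an open set whose complement has measure zero they are smooth, and each map $(a_1,\dots,a_i)$ has locally constant rank. The function $Q_i$ is constant on the fibers of $(a_1,\dots,a_{i-1})$. By (3.4) and induction, the $Q_i$ form a chain on this open set.

By Lemma 3.4 the rank of $a$ equals $m$ there. Thus $a$ is a submersion almost everywhere, so it has a density.

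If $f\in W_q$ held with positive probability, it would hold on a nonempty open set. Lemma 3.3 with $\nu=f\vee f$ would then give $m\ge m_*$. ■

## 4. A COMPARISON OF GMRES AND AN ARBITRARY KRYLOV METHOD

In this section we construct systems on which every method with too few inner products loses a factor of order at least $\kappa^w$. The method knows $\Lambda$, so its measurements may change as the system degenerates. The following lemma allows us to pass to the limit.

LEMMA 4.1. *Let $F$ be a bounded semialgebraic map on $\mathbb R^i\times(0,1)$. Then $F^0(a)=\lim_{\epsilon\downarrow0}F(a,\epsilon)$ exists and is semialgebraic. For almost every $a$ we have $F(a',\epsilon)\to F^0(a)$ as $(a',\epsilon)\to(a,0)$.*

*Proof.* Only the last assertion needs an argument. The discontinuities of $F$ form a set of dimension at most $i$, whose closure meets $\{\epsilon=0\}$ in dimension less than $i$. For almost every $a$, therefore, $F$ is continuous on small half-balls about $(a,0)$, and its set of limit values at $(a,0)$ is connected.

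The graph of $F$ has dimension $i+1$, so its closure meets $\{\epsilon=0\}$ in dimension at most $i$. For almost every $a$ the set of limit values is thus also finite, and so it is a single point. ■

THEOREM 4.2. *Let $1\le w<k$ and $m+k<m_*$, with $m_*$ as in (3.1). Let $0\le\alpha<w$ and $C,\delta>0$. For every Krylov method with $m$ inner products there are a nonsingular system and a number $\Lambda\ge\|A\|$ such that*

$$\Pr\{\|r\|\le C\kappa^\alpha\gamma_k(b)\}<\delta .$$

*Both $\|A^{-1}\|$ and $\Lambda/\|A\|$ are bounded in terms of $k$ alone.*

*Proof.* We may assume $D\ge k+w$. Take $n=D+m+1$, with coordinate vectors $e_0,\dots,e_{n-1}$.

*The systems.* Let $q=z^k+\sum_{j<k}q_jz^j$, where the $q_j$ are independent and uniform on $[1,2]$. For $0<\epsilon<1$ define

$$B_\epsilon e_i=\begin{cases}-\sum_{j<k}q_je_j+\epsilon^we_k,&i=k-1,\\ \epsilon^{-1}e_{i+1},&k\le i<k+w,\\ e_k,&i=n-1,\\ e_{i+1},&\text{otherwise.}\end{cases}$$

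Then

$$B_\epsilon^je_0=e_j\quad(j<k),\qquad B_\epsilon^jq(B_\epsilon)e_0=\epsilon^{\max(w-j,0)}e_{k+j}\quad(j\le D-k). \tag{4.1}$$

Independently of $q$, let $\Gamma$ be uniform on the set of $n\times n$ matrices with all singular values in $[1,2]$. Put

$$A=\Gamma B_\epsilon\Gamma^{-1},\qquad b=\Gamma e_0 .$$

The matrix $B_\epsilon$ is block triangular. Its diagonal blocks are the companion matrix of $q$ and a cyclic shift with weights at least one, and its off-diagonal block has norm at most one. So there is a constant $C_1$, depending only on $k$, with

$$\frac1{2\epsilon}\le\|A\|\le\frac{C_1}{\epsilon},\qquad\|A^{-1}\|\le C_1 .$$

We give the method $\Lambda=C_1/\epsilon$. The polynomial $q/q_0$ shows that $\gamma_k(b)\le2\epsilon^w$. Hence $C\kappa^\alpha\gamma_k(b)\le C_2\epsilon^{w-\alpha}$ with a constant $C_2$.

It suffices to prove, for each fixed seed, that

$$\Pr_{q,\Gamma}\{\|r\|\le C_2\epsilon^{w-\alpha}\}\to0\quad\text{as }\epsilon\to0. \tag{4.2}$$

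Dominated convergence over the seed and Fubini's theorem then yield one choice of $(\epsilon,q,\Gamma)$ with the stated property. We fix the seed from now on.

*The vectors $g_i$.* Let $\Phi_\epsilon:\mathcal P_D\to\mathbb R^n$ be the map $p\mapsto p(A)b$, viewed as a matrix. Its distribution is invariant under orthogonal transformations from the left. We may assume that $g_i\in\operatorname{span}\{e_0,\dots,e_{i-1}\}$ for each $i$.

Indeed, suppose that this holds for the indices below $i$. The first $i-1$ answers then depend only on $\Phi_\epsilon^T\Phi_\epsilon$ and the first $i-1$ rows of $\Phi_\epsilon$. Choose, semialgebraically, an orthogonal matrix $R$ that fixes $e_0,\dots,e_{i-2}$ and maps $g_i$ into the required span. Conditionally on those data, $R$ is fixed and $R^T\Phi_\epsilon$ has the same distribution as $\Phi_\epsilon$. Replacing $g_j$ by $Rg_j$ for all $j\ge i$ therefore preserves the distribution of $\|r\|$.

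*The bilinear form.* Let $\mathcal F=\mathcal P_D\oplus\mathbb R^m$, where $\mathbb R^m=\operatorname{span}\{e_0,\dots,e_{m-1}\}$. Let $\Xi$ be an independent random symmetric $m\times m$ matrix with a density. Define

$$\Theta_\epsilon\big((p,g)\vee(\tilde p,\tilde g)\big)=(\Phi_\epsilon p)^T\Phi_\epsilon\tilde p+g^T\Phi_\epsilon\tilde p+\tilde g^T\Phi_\epsilon p+g^T\Xi\tilde g .$$

Each inner product (1.1) is a value of $\Theta_\epsilon$. By (4.1), $\Phi_\epsilon$ converges to a map $\Phi_0$ with kernel exactly $W_q$. Thus $\Theta_\epsilon\to\Theta_0$ with $(q,\Theta_0)\in\mathcal X$.

This pair has a density on $\mathcal X$. To see this, fix $q$, and let $Y$ consist of the columns $\Gamma e_j$ with $j<k$ or $k+w\le j\le D$. Let $Y_1$ consist of the first $m$ rows of $Y$. By (4.1), the entries of $(Y^TY,Y_1,\Xi)$ are linear coordinates of $\Theta_0$ in the space of forms vanishing on $I_q$. The map $Y\mapsto(Y^TY,Y_1)$ is a submersion wherever the last $D+1$ rows of $Y$ have full column rank, which is almost everywhere.

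*The limit.* Fix an inner product on $S^2\mathcal F$. Replace each element of $S^2\mathcal F$ on which the method evaluates $\Theta_\epsilon$ by its normalized component orthogonal to the preceding replacements. If that component is zero, take a semialgebraically chosen unit vector orthogonal to them. The original answers can be recovered from the new ones by linearity.

The method is now described by orthonormal elements $Q_i(a_1,\dots,a_{i-1},\epsilon)$ and an output $p(a,\epsilon)$. Put $f=p/|p|$, where $|p|\ge1$ is the Euclidean norm of the coefficient vector. The maps $Q_i$ and $f$ are bounded and semialgebraic. Their limits $Q_i^0$ and $f^0$ from Lemma 4.1 satisfy the hypotheses of Theorem 3.5.

Let $a^0$ be the answers obtained from the $Q_i^0$ and $\Theta_0$, and let $a^\epsilon$ be the actual answers. By Theorem 3.5, $a^0$ has a density. Its initial segments therefore almost surely avoid the exceptional sets of Lemma 4.1. Induction on $i$ gives $a_i^\epsilon\to a_i^0$, and then $f(a^\epsilon,\epsilon)\to f^0(a^0)$. Since $f^0(a^0)\notin W_q$ almost surely, we obtain

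$$\liminf_{\epsilon\to0}\|r\|\ \ge\ \lim_{\epsilon\to0}\|\Phi_\epsilon f(a^\epsilon,\epsilon)\|=\|\Phi_0f^0(a^0)\|>0$$

almost surely. This proves (4.2). ■

We can now combine the two comparisons.

THEOREM 4.3. *For $k\ge4$ and $m>15k$, the exponent of Definition 1.2 satisfies*

$$\frac{k^2}{2m+3k}-9\le\alpha(k,m)\le\frac{k^2}{m-15k}+2 .$$

*The upper bound is achieved by restarted IDR($s$) with $\omega=1/\Lambda$ and a suitable $s$.*

*Proof.* Put $X=k^2/(2m+3k)$. The lower bound is trivial if $X\le9$. Otherwise let $w=\lceil X\rceil-7$. Then $3\le w<k$ and

$$\frac{w^2}{w-2}\le w+6<X .$$

This gives $2m+3k<k^2(w-2)/w^2$, which is $m+k<m_*$. By Theorem 4.2, $\alpha(k,m)\ge w\ge X-7$.

For the upper bound put

$$Y=\frac mk-15,\qquad\sigma=\frac{kY}{k+2Y},\qquad s=\lceil\sigma\rceil+1 .$$

Then $0<\sigma<k/2$, $2\le s<\sigma+2\le k$, and $\sigma+2\sigma^2/k\le Y$. By (2.5), the number $sM$ of inner products satisfies

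$$\frac{sM}{k}\le s+5+\frac{2s(s+1)}k<\sigma+\frac{2\sigma^2}k+7+\frac{10\sigma+12}{k}\le Y+15=\frac mk .$$

With $\omega=1/\Lambda$ we have $\|I-\omega A\|\le2$. Theorem 2.4 with $\delta=1/2$ now gives

$$\alpha(k,m)\le\frac k{s-1}\le\frac k\sigma=\frac{k^2}{m-15k}+2 .\qquad■$$

In particular, if $m/k\to\infty$ and $k^2/m\to\infty$, then

$$\big(\tfrac12-o(1)\big)\frac{k^2}{m}\le\alpha(k,m)\le\big(1+o(1)\big)\frac{k^2}{m}.$$

## 5. CONCLUSIONS

We have compared GMRES with all Krylov methods of Definition 1.1. For $m$ between a large multiple of $k$ and a small multiple of $k^2$, the best guarantee available with $m$ inner products loses a power of the condition number of order $k^2/m$. Additional memory, or any fixed number of additional multiplications with $A$, does not change this order. Restarted IDR($s$) attains it with $O(m/k)$ stored vectors.

For a splitting with $\|I-A\|\le\varrho<1$ the loss can be made up. A recurrence of fixed length then matches full GMRES with high probability, at an arbitrarily small relative increase in the number of steps as $k$ grows.

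Three matters remain open. We have not closed the factor two between the bounds for $\alpha(k,m)$. The lower bound lets $\kappa$ tend to infinity with $k$ and $m$ fixed, so it does not determine the loss for a prescribed moderate $\kappa$. Finally, all results assume exact arithmetic, and the effect of rounding errors on (2.4) has not been studied here.
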